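# SMOOTH SUPPORT FUNCTIONS AND SMOOTH SECTIONS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

Let $\Omega$ be an open subset of $\mathbb R^n$, $Y$ a real Banach space and $F:\Omega\to 2^Y$ a map with nonempty bounded closed convex values. Such a map is determined by its support function

$$c(p,x)=\sup\{\langle p,y\rangle : y\in F(x)\},\qquad p\in Y^*.$$

A *section* of $F$ is a single-valued map $s$ with $s(x)\in F(x)$. We ask whether smoothness of $c$ in $x$ forces $F$ to have a smooth section.

The question comes from the theory of discrete inclusions $x_{k+1}\in F_k(x_k)$. Boltyanskii [2] proved the Support Principle for maps with local sections, that is, with a smooth section through each point of the graph. Sach [3] proved it for maps with smooth support functions. In [1], Sach recovers both results from one finite-dimensional theorem and then passes to Banach spaces. How the two kinds of smoothness are related in a Banach space is not examined there.

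When $\dim Y<\infty$, the classical tool is the Steiner point. It is an integral of the support function, so it inherits any smoothness which $c$ has uniformly in $p$ (see [4]). Dentcheva [5, 6] introduced generalized Steiner points, which give dense families of such sections. The criteria of Fefferman, Israel and Luli [7] and of Jiang, Luli and O'Neill [8] for smooth selection also concern finite-dimensional values. In infinite dimensions the Steiner point is lost: it has no continuous extension to the compact convex subsets of Hilbert space [9], and there is no Lipschitz choice of a point in each bounded closed convex set [10]. Differentiable sections in Banach spaces, for maps defined on an interval, were studied by Le Van Hot [11], and Sadowski [12] described a class of maps whose continuous sections can be approximated by smooth ones. As far as we know, sections of high smoothness have not been obtained from the smoothness of $c$ alone, even for compact values in Hilbert space.

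Our main result is Theorem 3.1. It assumes that the values are weakly compact, as they always are when $Y$ is reflexive. If every $c(p,\cdot)$ is of class $C^r$, then $F$ has sections of class $C^k$ for each integer $0\le k<r-n$. If every $c(p,\cdot)$ is analytic, $F$ has local analytic sections. If $c$ is of class $C^\infty$ uniformly in $p$, $F$ has $C^\infty$ sections. In each case the sections pass through a dense subset of every value, and no interior points are required. The proof replaces the Steiner point by finite-dimensional averages, chosen after a separation argument has singled out the directions that matter.

Section 1 contains the definitions and this selection device. Section 2 gives two examples which limit what can be true. In every infinite-dimensional space, a point of the graph may lie on no differentiable section although the support function is entire. Without weak compactness, a quadratic support function on a plane domain may admit no twice differentiable section at all. In Section 3 we state the main theorem and apply it to discrete inclusions. The proof occupies Section 4, and also yields a Hahn–Banach theorem with smooth parameters. In Section 5 we show that if $c$ is uniformly of class $C^r$ with $1<r<2$, then weak compactness is unnecessary and no smoothness is lost.

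## § 1. SUPPORT FUNCTIONS AND SECTIONS

Let $Y$ and $Z$ be real Banach spaces with either $Z=Y^*$ or $Y=Z^*$, and let $w$ denote the topology $\sigma(Y,Z)$. Support functions are taken for $p\in Z$. Both cases are allowed in Theorem 1.1 and Proposition 4.1, and the second is used in Corollary 4.1. Everywhere else $Z=Y^*$, so that $w$ is the weak topology.

Derivatives of $Y$-valued maps are understood in the norm. For $r=m+\alpha$, with $m$ an integer and $0<\alpha<1$, the class $C^r$ consists of the $C^m$ maps whose derivatives of order $m$ are locally $\alpha$-Hölder.

**DEFINITION 1.1.** *The support function is* of class $C^r$ *($0<r\le\infty$), or* analytic, *if $c(p,\cdot)$ is so for every $p\in Z$. It is* uniformly of class $C^r$ *if, in addition, the functions $c(p,\cdot)$ with $\|p\|\le1$ have bounded $C^r$ norms on each closed cube in $\Omega$. For $r=\infty$ this is required for every finite order.*

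**DEFINITION 1.2.** *The sections of a given class are* dense *in $F$ if, for all $x_0\in\Omega$, $y_0\in F(x_0)$ and $\eta>0$, there is a section $s$ of that class on a neighbourhood of $x_0$ with $\|s(x_0)-y_0\|<\eta$.*

**LEMMA 1.1.** *Let $F$ have nonempty convex values, and let the sections of class $C^r$, $0\le r\le\infty$, be dense in $F$. Then:*

1. *The section in Definition 1.2 can be taken to be defined on all of $\Omega$.*
2. *If $u:\Omega\to Y$ and $\varepsilon:\Omega\to\mathbb R$ are continuous and $d(u(x),F(x))<\varepsilon(x)$ on $\Omega$, there is a $C^r$ section $s$ with $\|s(x)-u(x)\|<\varepsilon(x)$ on $\Omega$.*
3. *If $Y$ is separable, there are $C^r$ sections $s_1,s_2,\dots$ on $\Omega$ such that $\{s_i(x)\}$ is dense in $F(x)$ for every $x$.*

*Proof.* Since the values are convex, a smooth partition of unity combines local sections into a global one. For 1, delete $x_0$ from the domains of all the local sections except the given one. For 2, use near each point a local section satisfying $\|s-u\|<\varepsilon$. For 3, fix an integer $m\ge1$. By 1, the open sets $\{(x,y):\|y-s(x)\|<1/m\}$, where $s$ runs over the global $C^r$ sections, cover the graph of $F$. Take a countable subcover for each $m$. Q.E.D.

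By a *finite form* on a set $T$ we mean an operation $\Lambda f=\sum\lambda_t f(t)$, where the sum is finite and the coefficients are real. It acts on real-valued and on $Y$-valued functions alike. The next theorem transfers countably many approximate linear relations from the support functions of sets to points of those sets.

**THEOREM 1.1.** *Let $K_t$, $t\in T$, be nonempty convex $w$-compact subsets of $Y$, with support functions $c(\cdot,t)$. Let $q\in Z$ and $\rho>0$, and let $\Lambda_1,\Lambda_2,\dots$ be finite forms on $T$ such that*

$$|\Lambda_i c(p,\cdot)|\le\varepsilon_i\quad\text{whenever }\|p-q\|\le\rho. \tag{1.1}$$

*If $\sigma_i>0$ and $\sum\sigma_i\le\rho$, there are points $s(t)\in K_t$ such that*

$$\|\Lambda_i s\|\le\varepsilon_i/\sigma_i\quad\text{for all } i, \tag{1.2}$$

$$\langle q,s(t)\rangle\ge c(q,t)-\rho\operatorname{diam}K_t\quad\text{for all } t. \tag{1.3}$$

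*Proof.* Put

$$K'_t=\{y\in K_t:\langle q,y\rangle\ge c(q,t)-\rho\operatorname{diam}K_t\},\qquad S=\prod_{t\in T}K'_t .$$

The set $S$ is nonempty, convex, and compact in the product of the $w$-topologies. Each inequality (1.2) defines a closed subset of $S$. It is therefore enough to satisfy the first $m$ of them, for every $m$.

Suppose that this is impossible. Then the convex $w$-compact set

$$\{(\Lambda_1s,\dots,\Lambda_ms):s\in S\}\subset Y^m$$

misses the product of the closed balls of radii $\varepsilon_i/\sigma_i$ about $0$. That product is convex and $w$-closed. By strict separation, there are numbers $\mu_i\ge0$ and vectors $p_i\in Z$ with $\|p_i\|\le1$ such that

$$\sum_{i=1}^m\mu_i\langle p_i,\Lambda_is\rangle>\sum_{i=1}^m\mu_i\varepsilon_i/\sigma_i\quad\text{for all }s\in S. \tag{1.4}$$

We construct an element of $S$ violating (1.4). Let $A=\prod_{i\le m}[-\sigma_i,\sigma_i]$, and set

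$$g(a)=\sum_{i=1}^m a_ip_i,\qquad h_t(a)=c(q+g(a),t),\qquad Py=(\langle p_1,y\rangle,\dots,\langle p_m,y\rangle).$$

Note that $\|g(a)\|\le\rho$ on $A$. The function $h_t$ is convex and Lipschitz on $\mathbb R^m$, hence differentiable almost everywhere.

Let $a\in A$ be a point of differentiability, and let $y$ maximize $q+g(a)$ on $K_t$. Then $Py$ is a subgradient of $h_t$ at $a$, so $\nabla h_t(a)=Py$. For every $y'\in K_t$,

$$\langle q,y'-y\rangle\le\langle g(a),y-y'\rangle\le\rho\operatorname{diam}K_t .$$

Thus $y\in K'_t$. It follows that $\nabla h_t$ lies in the compact convex set $PK'_t$ almost everywhere on $A$. We may therefore choose $s(t)\in K'_t$ such that $Ps(t)$ is the mean of $\nabla h_t$ over $A$.

Let $M_i^{\pm}$ denote the mean over the face $a_i=\pm\sigma_i$ of $A$. Integration in $a_i$ gives

$$\langle p_i,s(t)\rangle=\frac{M_i^+h_t-M_i^-h_t}{2\sigma_i}. \tag{1.5}$$

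Apply $\Lambda_i$ in the variable $t$. By (1.1), we obtain $\langle p_i,\Lambda_is\rangle\le\varepsilon_i/\sigma_i$ for all $i\le m$, contrary to (1.4). Q.E.D.

Averaging the gradient of a support function is the idea behind generalized Steiner points [5, 6]. The difference here is that the average is taken only after separation, so that each form requires one direction, whatever the dimension of $Y$.

*Remark 1.1.* If $Y$ is a Hilbert space, it suffices to assume $\sum\sigma_i^2\le\rho^2$, provided the right side of (1.2) is multiplied by $5$. To see this, average $\nabla h_t$ over $A$ with the weight

$$\omega(a)=\max\{0,\,1-\|g(a)\|^2/\rho^2\}.$$

This weight vanishes where $\|g(a)\|\ge\rho$, and $|\partial_i\omega|\le2/\rho\le2/\sigma_i$. If $M$ denotes the mean over $A$, then $M\omega\ge1-\sum\sigma_i^2/(3\rho^2)\ge2/3$. Integration by parts replaces (1.5) by

$$\langle p_i,s(t)\rangle=\frac1{M\omega}\left[\frac{M_i^+(\omega h_t)-M_i^-(\omega h_t)}{2\sigma_i}-M(h_t\,\partial_i\omega)\right].$$

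Hence $\langle p_i,\Lambda_is\rangle\le\frac92\,\varepsilon_i/\sigma_i$, and the rest of the proof is unchanged.

## § 2. OBSTRUCTIONS TO THE EXISTENCE OF SECTIONS

The first example shows that, in infinite dimensions, a smooth support function need not give local sections in the sense of Boltyanskii. This is why Definition 1.2 asks only for density.

**PROPOSITION 2.1.** *In every infinite-dimensional Banach space $Y$ there is a map $F:\mathbb R\to2^Y$ with nonempty compact convex values such that:*

1. *the functions $c(p,\cdot)$, $\|p\|\le1$, extend to entire functions which are uniformly bounded on bounded subsets of $\mathbb C$;*
2. *$0\in F(0)$, but no section on a neighbourhood of $0$ with $s(0)=0$ is differentiable at $0$.*

*Proof.* For $0<\theta<1$ and $|t|\le1$, consider the pentagon

$$P_\theta(t)=\{(\xi,\eta):|\xi|\le2,\ \ \theta|\xi-t|\le\eta\le3\}.$$

Its vertices are $(t,0)$, $(\pm2,\theta(2\mp t))$ and $(\pm2,3)$. The normal cones at these vertices do not depend on $t$, and the one at $(t,0)$ is $\{(\alpha,\beta):|\alpha|\le-\theta\beta\}$. Therefore the support function of $P_\theta(t)$ at $(\alpha,\beta)$ is affine in $t$, with slope at most $\theta|\beta|$ in absolute value.

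Take a normalized basic sequence $(b_j)$ in $Y$ [13, Theorem 1.a.5], put $\theta_j=\exp(-4^j)$, and define

$$F(x)=\Big\{\sum_{j\ge1}(\xi_jb_{2j-1}+\eta_jb_{2j}) : (\xi_j,\eta_j)\in2^{-j}P_{\theta_j}(\sin2^jx)\Big\}.$$

The values are compact and convex, and $0\in F(0)$. By the preceding observation,

$$c(p,x)=c(p,0)+\sum_{j\ge1}\gamma_j(p)\sin2^jx,\qquad|\gamma_j(p)|\le\theta_j\|p\|.$$

This proves 1.

Let $s$ be a section with $s(0)=0$ which is differentiable at $0$. Its coordinates satisfy

$$\theta_j\,|\xi_j(x)-2^{-j}\sin2^jx|\le\eta_j(x).$$

Since $\eta_j$ has a minimum at $0$, we have $\eta_j'(0)=0$. Hence $\xi_j'(0)=1$ for every $j$. But $s'(0)$ belongs to the closed span of $(b_j)$, so its coordinates tend to zero. This contradiction proves 2. Q.E.D.

The second example shows that some assumption beyond closedness and boundedness is needed from order two on.

**PROPOSITION 2.2.** *Let $\Omega=(0,1)^2$. There is a map $F:\Omega\to2^{c_0}$ with nonempty bounded closed convex values such that:*

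1. *each $c(p,\cdot)$ is a polynomial of degree at most two, with coefficients bounded by a fixed multiple of $\|p\|$;*
2. *no section on an open subset of $\Omega$ is twice differentiable at any point.*

*Proof.* Let $e_1,e_2$ be the unit vectors of $\mathbb R^2$ and let $e_3=e_1+e_2$. For $\alpha,\beta,\gamma\ge0$ put

$$H(\alpha,\beta,\gamma)=\alpha[-e_1,e_1]+\beta[-e_2,e_2]+\gamma[-e_3,e_3].$$

A point $(\xi,\eta)$ lies in this set exactly when the intervals $[-\gamma,\gamma]$, $[\xi-\alpha,\xi+\alpha]$ and $[\eta-\beta,\eta+\beta]$ have a common point. This happens exactly when they meet pairwise, that is, when

$$|\xi|\le\alpha+\gamma,\qquad|\eta|\le\beta+\gamma,\qquad|\xi-\eta|\le\alpha+\beta. \tag{2.1}$$

For $0\le\delta\le1$ define

$$G_\delta(u,v)=(uv/2,\,0)+H\big(u^2,\ v^2,\ (u+v-\delta)^2\big).$$

We have $|uv|\le u^2+v^2$ and $|uv|\le\frac32u^2+\frac12(u+v)^2$. By (2.1), $0\in G_0(u,v)$. Consequently, in the maximum norm,

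$$d(0,G_\delta(u,v))\le5\delta\quad\text{for }|u|,|v|\le1. \tag{2.2}$$

Enumerate as $(a_j,\delta_j)$ all the pairs $(a,\delta)$ with $\delta\in\{\frac12,\frac14,\dots\}$ and $a\in\Omega\cap\delta\mathbb Z^2$. Then $\delta_j\to0$. Regard $c_0$ as the space of null sequences in $\mathbb R^2$, and put

$$F(x)=\{(y_j)\in c_0: y_j\in G_{\delta_j}(x-a_j)\text{ for all }j\}.$$

These sets are bounded, closed and convex, and they are nonempty by (2.2). Any finite number of the $y_j$ can be chosen freely in the corresponding sets. Hence, for $p=(p_j)\in\ell_1$, the number $c(p,x)$ is the sum over $j$ of the support functions of $G_{\delta_j}(x-a_j)$ at $p_j$. The $j$-th term is a polynomial of degree at most two with coefficients $O(\|p_j\|)$, uniformly in $j$. This proves 1.

Suppose that a section $s=((\xi_j,\eta_j))_j$ is differentiable near $x_0$ and that its derivative is differentiable at $x_0$. Infinitely many $j$ satisfy $|a_j-x_0|\le\delta_j$, and we consider only large indices of this kind. With $(u,v)=x-a_j$, (2.1) gives

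$$|\xi_j-uv/2|\le u^2+(u+v-\delta_j)^2,$$

$$|\eta_j|\le v^2+(u+v-\delta_j)^2,\qquad|\xi_j-uv/2-\eta_j|\le u^2+v^2 .$$

The right sides vanish, together with their gradients, at $(0,\delta_j)$, $(\delta_j,0)$ and $(0,0)$ respectively. Therefore

$$\partial_1\xi_j(a_j+\delta_je_2)=\delta_j/2,\qquad\partial_1\eta_j(a_j+\delta_je_1)=0,\qquad\partial_1\xi_j(a_j)=\partial_1\eta_j(a_j).$$

Combining these equalities,

$$\frac{\partial_1\xi_j(a_j+\delta_je_2)-\partial_1\xi_j(a_j)}{\delta_j}-\frac{\partial_1\eta_j(a_j+\delta_je_1)-\partial_1\eta_j(a_j)}{\delta_j}=\frac12 .$$

All three points lie within $2\delta_j$ of $x_0$, and $\partial_1s$ is differentiable at $x_0$ in the norm of $c_0$. Hence

$$\partial_2\partial_1\xi_j(x_0)-\partial_1^2\eta_j(x_0)\to\tfrac12$$

along the chosen indices. This is impossible, since $\partial_2\partial_1s(x_0)$ and $\partial_1^2s(x_0)$ belong to $c_0$. Q.E.D.

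## § 3. SMOOTH SECTIONS AND DISCRETE SYSTEMS

The examples lead us to assume weak compactness and to look for a dense family of sections. In this form the question has a positive answer.

**THEOREM 3.1.** *Let $\Omega\subset\mathbb R^n$ be open, $Y$ a Banach space, and $F:\Omega\to2^Y$ a map with nonempty convex weakly compact values.*

a. *If the support function is of class $C^r$ and $k$ is an integer with $0\le k<r-n$, then the sections of class $C^k$ are dense in $F$. If $Y$ is a Hilbert space, $0\le k<r-n/2$ suffices.*

b. *If the support function is uniformly of class $C^\infty$, then the sections of class $C^\infty$ are dense in $F$.*

c. *If the support function is analytic, then the analytic sections are dense in $F$.*

No uniformity in $p$ is assumed in a or c. In c the sections are local. In a and b, Lemma 1.1 makes them global and shows that they approximate every continuous section.

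For discrete inclusions, the theorem allows a family of trajectories depending on finitely many parameters to be smoothed without leaving the inclusion.

**COROLLARY 3.1.** *Let $X$ be a Banach space. Let $F_0,\dots,F_{N-1}:X\to2^X$ be continuous in the Hausdorff metric, with nonempty convex weakly compact values. Assume that their support functions $c_k(p,\cdot)$ are of class $C^\infty$ on $X$ for every $p\in X^*$. Let $x_0,\dots,x_N:\Omega\to X$ be continuous, with $x_0$ of class $C^\infty$ and*

$$x_{k+1}(\lambda)\in F_k(x_k(\lambda)),\qquad k=0,\dots,N-1,\quad\lambda\in\Omega. \tag{3.1}$$

*Then, for every integer $m\ge1$ and every $\varepsilon>0$, there are $C^m$ maps $\tilde x_k:\Omega\to X$ satisfying (3.1), with $\tilde x_0=x_0$ and $\|\tilde x_k(\lambda)-x_k(\lambda)\|<\varepsilon$ for all $k$ and $\lambda$.*

*One may take $m=\infty$ if each $x\mapsto c_k(\cdot,x)$ is of class $C^\infty$ as a map into the space of bounded functions on the unit ball of $X^*$.*

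*Proof.* Define positive continuous functions $\varepsilon_k$ on $\Omega$ by descending induction, starting with $\varepsilon_N=\varepsilon$. The set

$$W_k=\{(\lambda,x)\in\Omega\times X:d(x_{k+1}(\lambda),F_k(x))<\varepsilon_{k+1}(\lambda)\}$$

is open and contains the graph of $x_k$. Let $\varepsilon_k(\lambda)$ be the smaller of $\varepsilon$ and the distance from $(\lambda,x_k(\lambda))$ to the complement of $W_k$.

Put $m_k=m+(N-k)(n+1)$ and $\tilde x_0=x_0$. Suppose that $\tilde x_k$ is of class $C^{m_k}$ and $\|\tilde x_k-x_k\|<\varepsilon_k$. Then the graph of $\tilde x_k$ lies in $W_k$, and the map $\lambda\mapsto F_k(\tilde x_k(\lambda))$ has a support function of class $C^{m_k}$. Theorem 3.1a and Lemma 1.1 give a section $\tilde x_{k+1}$ of this map, of class $C^{m_{k+1}}$, with $\|\tilde x_{k+1}-x_{k+1}\|<\varepsilon_{k+1}$. For $m=\infty$, use Theorem 3.1b at each step. Q.E.D.

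## § 4. PROOF OF THEOREM 3.1

We first express smoothness through countably many finite forms, using discrete means of de la Vallée Poussin type.

Let $\mathbb T^n=\mathbb R^n/2\pi\mathbb Z^n$. For $j\ge1$ let $\Gamma_j\subset\mathbb T^n$ be the image of $2\pi2^{-j}\mathbb Z^n$. These grids increase with $j$, their union $\Gamma$ is dense, and $\Gamma_j$ has $2^{jn}$ points. Fix a real even $C^\infty$ function $\chi$, supported in $(-\frac12,\frac12)^n$ and equal to $1$ on $[-\frac14,\frac14]^n$. Set

$$V_j(\theta)=2^{-jn}\sum_{\nu\in\mathbb Z^n}\chi(2^{-j}\nu)e^{i\nu\cdot\theta},\qquad Q_jf(\theta)=\sum_{a\in\Gamma_j}V_j(\theta-a)f(a).$$

The kernel $V_j$ is real, and $f$ may take values in any Banach space. By the degree of a trigonometric polynomial we mean its largest degree in a single variable.

**LEMMA 4.1.** *The operators $Q_j$ have the following properties.*

1. *$Q_jf$ has degree less than $2^{j-1}$, and $Q_{j+1}Q_j=Q_j$.*
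2. *$\|Q_jf\|_{C^k}\le C_k2^{jk}\max_{\Gamma_j}\|f\|$ for every integer $k\ge0$.*
3. *If $f$ is a real function of class $C^r$, $r<\infty$, then $\|f-Q_jf\|_\infty\le C_r2^{-jr}\|f\|_{C^r}$. If $f$ is analytic, then $\|f-Q_jf\|_\infty\le C\exp(-\beta2^j)$ for some $C,\beta>0$ depending on $f$.*

*Proof.* The operator $Q_j$ sends $e^{i\mu\cdot\theta}$ to the sum of $\chi(2^{-j}\nu)e^{i\nu\cdot\theta}$ over $\nu\equiv\mu\pmod{2^j}$. It therefore fixes all trigonometric polynomials of degree at most $2^{j-2}$, which gives 1.

Let $\psi(t)=\int\chi(\xi)e^{i\xi\cdot t}d\xi$. By Poisson summation, $V_j(\theta)=\sum_{l\in\mathbb Z^n}\psi(2^j(\theta+2\pi l))$. Since $\psi$ is a Schwartz function,

$$\sum_{a\in\Gamma_j}|\partial^\alpha V_j(\theta-a)|\le2^{j|\alpha|}\sum_{l\in\mathbb Z^n}|\partial^\alpha\psi(2^j\theta-2\pi l)|\le C_\alpha2^{j|\alpha|}.$$

This gives 2.

It follows that $\|f-Q_jf\|_\infty$ is at most a fixed multiple of the distance from $f$ to the trigonometric polynomials of degree at most $2^{j-2}$. For $f\in C^r$, Jackson's theorem [14, Chapter 5] bounds that distance by a constant times $2^{-jr}\|f\|_{C^r}$. For analytic $f$, use the exponential decay of the Fourier coefficients. Q.E.D.

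**PROPOSITION 4.1.** *Let $Z=Y^*$ or $Y=Z^*$. Let $F:\Omega\to2^Y$ have nonempty convex $w$-compact values, and let its support function on $Z$ satisfy the hypothesis of a, b or c in Theorem 3.1. Then each $x_0\in\Omega$ has a neighbourhood on which the set $S$ of sections of the corresponding class is nonempty, and*

$$\sup_{s\in S}\langle q,s(x_0)\rangle=c(q,x_0)\quad\text{for all }q\in Z. \tag{4.1}$$

*Proof.* For small $\delta>0$, the map

$$\varphi(\theta)=x_0+\delta(\sin\theta_1,\dots,\sin\theta_n) \tag{4.2}$$

sends $\mathbb T^n$ into $\Omega$. It restricts to an analytic diffeomorphism of $(-\pi/2,\pi/2)^n$ onto a neighbourhood of $x_0$. Replacing $F$ by $F\circ\varphi$, we may assume that $F$ is defined on $\mathbb T^n$ and that $x_0=0$. We shall construct sections on all of $\mathbb T^n$. In case a we may assume $r<\infty$.

Each $c(p,\cdot)$ is bounded on $\mathbb T^n$. By the uniform boundedness principle, all the values of $F$ lie in one ball. Hence $c(p,\theta)$ is Lipschitz in $p$, uniformly in $\theta$, and the functions

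$$E_j(p)=\|c(p,\cdot)-Q_jc(p,\cdot)\|_\infty$$

are continuous on $Z$.

We claim that, for $q$ in a dense subset $Z_0$ of $Z$ and all sufficiently small $\rho>0$,

$$E_j(p)\le\varepsilon_j\quad\text{whenever }\|p-q\|\le\rho,\ j\ge1, \tag{4.3}$$

where the numbers $\varepsilon_j$ satisfy:

- in case a, $\varepsilon_j=O(2^{-jr})$;
- in case b, $\varepsilon_j=O(2^{-jl})$ for every $l$;
- in case c, $\varepsilon_j=O(\exp(-\beta2^j))$ for some $\beta>0$.

In case b this holds for every $q$ by Lemma 4.1. In cases a and c consider, respectively, the closed sets

$$\{p:E_j(p)\le m2^{-jr}\text{ for all }j\},\qquad\{p:E_j(p)\le m\exp(-2^j/m)\text{ for all }j\},$$

for $m=1,2,\dots$. By Lemma 4.1 they cover $Z$. By Baire's theorem the union of their interiors is dense, and we take this union as $Z_0$.

Fix $q\in Z_0$ and $\rho$ as in (4.3). For $j\ge1$ and $a\in\Gamma_{j+1}$, define a finite form on $\Gamma$ and a weight by

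$$\Lambda_{j,a}f=f(a)-Q_jf(a),\qquad\sigma_{j,a}=\frac{\rho\,2^{-(j+1)n}}{2j^2}.$$

The weights have sum less than $\rho$. By (4.3) and Theorem 1.1, there are points $v(a)\in F(a)$, $a\in\Gamma$, such that

$$\max_{\Gamma_{j+1}}\|v-Q_jv\|\le Cj^22^{jn}\varepsilon_j, \tag{4.4}$$

$$\langle q,v(0)\rangle\ge c(q,0)-\rho\operatorname{diam}F(0). \tag{4.5}$$

Here and below the constants may depend on $\rho$, but not on $j$. By Lemma 4.1,

$$D_j:=Q_{j+1}v-Q_jv=Q_{j+1}(v-Q_jv),\qquad\|D_j\|_{C^k}\le C_kj^22^{j(k+n)}\varepsilon_j. \tag{4.6}$$

Thus the series $s=Q_1v+\sum_jD_j$ converges in $C^k$ in case a, and in every $C^k$ in cases b and c.

For the Hilbert space assertion in a, use Remark 1.1 with the weights $\rho\,2^{-(j+1)n/2}/(2j^2)$. This replaces $n$ by $n/2$ in (4.4) and (4.6).

In case c, the polynomial $D_j$ has degree less than $2^j$. It has at most $2^{(j+1)n}$ Fourier coefficients, each of norm $O(\|D_j\|_\infty)$ in the complexification of $Y$. On the complex domain $\sum_l|\operatorname{Im}\theta_l|<\beta/2$ we therefore have

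$$\|D_j(\theta)\|\le Cj^22^{2jn}\exp(-\beta2^{j-1}).$$

The series converges uniformly there, so $s$ is analytic.

In all cases, (4.4) shows that $s(a)=\lim_jQ_jv(a)=v(a)$ for $a\in\Gamma$. For each $p\in Z$, the inequality $\langle p,s(\theta)\rangle\le c(p,\theta)$ thus holds on $\Gamma$, and by continuity on $\mathbb T^n$. Since the values of $F$ are convex and $w$-closed, $s$ is a section.

Finally, $\rho$ can be taken arbitrarily small, so (4.5) gives (4.1) for $q\in Z_0$. Both sides of (4.1) are continuous in $q$, and $Z_0$ is dense. Q.E.D.

**PROOF OF THEOREM 3.1.** Apply Proposition 4.1 with $Z=Y^*$. The set $\{s(x_0):s\in S\}$ is a convex subset of $F(x_0)$ with the same support function as $F(x_0)$. By the separation theorem, its norm closure is $F(x_0)$. Q.E.D.

The other duality gives a Hahn–Banach theorem with parameters, in which no compactness has to be assumed.

**COROLLARY 4.1.** *Let $Z$ be a Banach space and $\Omega\subset\mathbb R^n$ open. Let $c:Z\times\Omega\to\mathbb R$ be sublinear and continuous in its first variable. If every $c(p,\cdot)$ is of class $C^r$ and $k$ is an integer with $0\le k<r-n$, there is a $C^k$ map $s:\Omega\to Z^*$ such that*

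$$\langle p,s(x)\rangle\le c(p,x)\quad\text{for all }p\in Z,\ x\in\Omega.$$

*If $c$ is uniformly of class $C^\infty$, then $s$ can be taken of class $C^\infty$. If every $c(p,\cdot)$ is analytic, an analytic $s$ exists near each point of $\Omega$.*

*Proof.* Put $F(x)=\{y\in Z^*:\langle p,y\rangle\le c(p,x)\text{ for all }p\}$. By the Hahn–Banach and Alaoglu theorems, this set is nonempty, convex and weak* compact, and its support function on $Z$ is $c(\cdot,x)$. Apply Proposition 4.1 and, in the first two cases, a partition of unity. Q.E.D.

## § 5. CASE WHERE THE VALUES ARE ONLY CLOSED AND BOUNDED

Proposition 2.2 rules out an extension of Theorem 3.1 to arbitrary bounded closed convex values when $n\ge2$ and $k\ge2$. Below order two there is no such obstruction. The reason is that averages with positive weights are accurate to that order, and they respect convexity.

**THEOREM 5.1.** *Let $\Omega\subset\mathbb R^n$ be open, $Y$ a Banach space, and $F:\Omega\to2^Y$ a map with nonempty bounded closed convex values. If the support function is uniformly of class $C^r$ with $1<r<2$, then the sections of class $C^r$ are dense in $F$.*

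We use Michael's theorem [15]: a lower semicontinuous map from a metric space to the nonempty closed convex subsets of a Banach space has a continuous section through any prescribed point of its graph.

**PROOF OF THEOREM 5.1.** Using (4.2), we again assume that $F$ is defined on $\mathbb T^n$, and we fix $y_0\in F(0)$. The Hausdorff distance between two values is the uniform distance between their support functions on the unit ball of $Y^*$. Hence $F$ is continuous.

Michael's theorem has the following consequence. If $u$ is continuous and $d(u(\theta),F(\theta))<\eta$ everywhere, there is a continuous section $v$ with $\|v-u\|_\infty\le\eta$. Indeed, the closure of $\{y\in F(\theta):\|y-u(\theta)\|<\eta\}$ is nonempty, convex and lower semicontinuous in $\theta$.

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$, and put

$$H_\tau f(\theta)=\int f(\theta+\tau\xi)\,d\gamma(\xi).$$

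Then $H_\tau H_{\tau'}=H_{\sqrt{\tau^2+\tau'^2}}$ and $\|D^mH_\tau f\|_\infty\le C_m\tau^{-m}\|f\|_\infty$. By Taylor's formula and the symmetry of $\gamma$, there is $L>0$ such that

$$H_\tau c(p,\cdot)\le c(p,\cdot)+L\tau^r\quad\text{for }\|p\|\le1,\ \tau>0.$$

Consequently, every continuous section $v$ satisfies

$$d(H_\tau v(\theta),F(\theta))=\sup_{\|p\|\le1}\big(\langle p,H_\tau v(\theta)\rangle-c(p,\theta)\big)\le L\tau^r. \tag{5.1}$$

Choose a continuous section $v_0$ with $v_0(0)=y_0$. Fix $\tau>0$ and put $\tau_j=2^{-j}\tau$. Since $\sqrt3\,\tau_{j+1}<\tau_j$, (5.1) allows us to choose continuous sections $v_1,v_2,\dots$ successively so that

$$\|v_{j+1}-H_{\sqrt3\,\tau_{j+1}}v_j\|_\infty\le L\tau_j^r .$$

Set $u_j=H_{\tau_j}v_j$. From $\tau_j^2=\tau_{j+1}^2+3\tau_{j+1}^2$ we obtain

$$u_{j+1}-u_j=H_{\tau_{j+1}}\big(v_{j+1}-H_{\sqrt3\,\tau_{j+1}}v_j\big).$$

Hence

$$\|D^m(u_{j+1}-u_j)\|_\infty\le C\tau_j^{\,r-m},\qquad m=0,1,2,$$

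with $C$ independent of $j$ and $\tau$. Thus $u_j$ converges in $C^1$ to a map $s$, which is a section by (5.1).

The map $u_0$ is smooth. Since $1<r<2$, the increment of $D(s-u_0)$ between points at distance $h$ is at most

$$C'\sum_j\min\{\tau_j^{\,r-1},\,h\tau_j^{\,r-2}\}\le C''h^{r-1}.$$

Therefore $s$ is of class $C^r$. Finally,

$$\|s(0)-y_0\|\le\|H_\tau v_0(0)-v_0(0)\|+2C\tau^r,$$

which tends to zero with $\tau$. Q.E.D.

*Remark 5.1.* The map of Proposition 2.2 thus has sections of class $C^r$ for every $r<2$, while none of its sections is twice differentiable anywhere. For $n\ge2$, order two is therefore the exact threshold for arbitrary bounded closed convex values. For weakly compact values, we have not determined whether the loss of derivatives in Theorem 3.1a is necessary when $k\ge2$, nor whether parts b and c extend to infinite-dimensional domains.

## REFERENCES

1. Pham Huu Sach. *Optimization of discrete systems.* Acta Math. Vietnam., vol. 8, N°1, 1983.
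2. Boltyanskii V. G. *The support principle in optimal control problems.* Differ. Uravn., vol. 9, N°8, 1973, 1363–1370 (in Russian).
3. Pham Huu Sach. *A support principle for a discrete inclusion with a vector-valued criterion function.* Acta Math. Vietnam., N°2, 1979, 64–87.
4. Gautier S., Morchadi R. *A selection of convex-compact-valued multi-functions with remarkable properties: the Steiner selection.* Numer. Funct. Anal. Optim., vol. 13, 1992, 513–522.
5. Dentcheva D. *Differentiable selections and Castaing representations of multifunctions.* J. Math. Anal. Appl., vol. 223, 1998, 371–396.
6. Dentcheva D. *Regular Castaing representations of multifunctions with applications to stochastic programming.* SIAM J. Optim., vol. 10, 2000, 732–749.
7. Fefferman C., Israel A., Luli G. K. *Finiteness principles for smooth selection.* Geom. Funct. Anal., vol. 26, 2016, 422–477.
8. Jiang F., Luli G. K., O'Neill K. *Smooth selection for infinite sets.* arXiv:2109.04905, 2021.
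9. Vitale R. A. *The Steiner point in infinite dimensions.* Israel J. Math., vol. 52, 1985, 245–250.
10. Przesławski K., Yost D. *Continuity properties of selectors and Michael's theorem.* Michigan Math. J., vol. 36, 1989, 113–134.
11. Le Van Hot. *On the differentiability of multivalued mappings. II.* Comment. Math. Univ. Carolin., vol. 22, N°2, 1981, 337–350.
12. Sadowski J. *Smooth selections of convex-valued multifunctions.* J. Convex Anal., vol. 20, N°1, 2013, 25–42.
13. Lindenstrauss J., Tzafriri L. *Classical Banach Spaces I.* Springer, Berlin, 1977.
14. Nikol'skii S. M. *Approximation of Functions of Several Variables and Imbedding Theorems.* Springer, Berlin, 1975.
15. Michael E. *Continuous selections. I.* Ann. of Math., vol. 63, 1956, 361–382.
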